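\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\hW}{\widehat W}

\begin{document}

\title{Optimal Networks under Reputational Learning: A Sharp Core-Periphery Threshold in Large Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When agents learn about each other by interacting, a link creates benefits but also speeds up the ostracism of the agents who hold it. Zhang and van der Schaar showed that, with a high and a low reputation group, a core-periphery network maximizes welfare once the high reputation exceeds some unspecified level. We solve their design problem for every value of the high reputation when the number of agents $N$ is large and the low agents are \textit{ex ante} identical. The optimum is the fully connected network below a single threshold and the core-periphery network above it, and no third network is ever optimal. We compute the threshold up to a relative error $O(1/\log N)$. With $h$ high agents it is of order $N/\log(1+h)$. We also let the low agents differ. If $N$ is large and $h/N$ is small, every optimal network consists exactly of a core, one club, and a periphery. For any $h$, it is within $O(N^2/\log N)$ links of a nested split graph. In these results the discount rate is fixed, and the variances, the signal precisions and the low reputations net of the link cost lie in a fixed compact subset of $(0,\infty)$.
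\end{abstract}

\section{Introduction}

In many networks, interaction is both the source of value and the source of information. An agent with more partners earns more, but it is also observed more closely, and a run of poor outcomes can cost it all of its partners at once. A designer who decides which agents may interact has to weigh these two effects.

Zhang and van der Schaar (2015) introduced a model of this trade-off. Their central design result, Theorem 4 of their paper, concerns a population with two initial reputations. If all other parameters are held fixed and the higher reputation is large enough, then the best network is core-periphery: high agents link with everyone, and low agents do not link with each other. The theorem does not say how large is large enough, or what the designer should do otherwise.

Consider, for example, a regulator overseeing a few well known dealers and many small banks. Letting the small banks trade among themselves creates surplus, but it shortens the time for which an unlucky small bank keeps access to the dealers. The regulator could allow all such trades or none. It could also cap the number of counterparties, split the banks into clusters, or license only some of them. To choose, it must compare all networks at the reputations that the dealers actually have.

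Our main result (Theorem \ref{thm:main}) makes this comparison for large populations. Suppose that there are $h\ge1$ high agents and $\ell\ge2$ identical low agents, and that $N=h+\ell$ exceeds a constant that does not depend on $h$ or on the high reputation. Then no intermediate design is ever optimal. The unique optimum is the fully connected network below one threshold and the core-periphery network above it. We give an asymptotic formula for the threshold that holds uniformly in $h$, from the star to a network with only two low agents.

We also allow the low agents to have different reputations, variances and signal precisions within a fixed range. The core-periphery network is then the unique optimum, for every $N$, once the high reputation exceeds the link cost by a constant multiple of $N/\log(1+h)$. This contains the earlier theorem, and the order of the bound cannot be improved (Theorem \ref{thm:window}). Intermediate networks can now be optimal, but for large $N$ their form is restricted (Theorem \ref{thm:nested}). If the high agents are a small fraction of the population, the designer links one club of low agents completely and gives the others access to the core only. In general the optimum has nested neighborhoods after a vanishing fraction of all pairs is changed.

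The difficulty is that a single link can move the ostracism times of distant agents in either direction. We handle this with a shadow price for the information revealed about each agent. These prices obey a bound that is the same for every network and every realization of the signals (Lemma \ref{lem:price}).

Finally, we show that the required population size must depend on the parameters, and we extend the structural results to large cores with unequal reputations. We do not determine the optimal network at all reputations in small populations, and the population size that our proofs require may be very large.

\section{Literature Review}

\subsection{Relation to Reputational Learning Literature}
The model, the reduction to independent hitting times, and the welfare formula \eqref{eq:welfare} are due to Zhang and van der Schaar (2015). So is the idea that links among low agents are costly because they cut short valuable links with high agents. Zhang and van der Schaar (2018) develop the application to financial crises. Besides the core-periphery theorem, the 2015 paper finds the fully connected network optimal in the limits of extreme patience, impatience or learning speed, and for identical agents with very high reputations (Propositions 5 and 6 there). Each of these results fixes the population and sends a parameter to a limit. We know of no earlier result that locates the core-periphery threshold or identifies the optimum at all reputations below it.

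\subsection{Relation to Theoretical Networks Literature}
The study of efficient networks goes back to Jackson and Wolinsky (1996). Nested structures are efficient in the games with local complementarities of Belhaj, Bervoets and Dero\"ian (2016) and in the separable cost model of Heydari, Mosleh and Dalili (2015). Our club resembles the dominant group architecture of Goyal and Joshi (2003). Arieli et al (2026) obtain an all-or-nothing efficiency result for centrality payoffs. Lombardi, Ciardiello and Liu (2026) study design when nodes fail at random, independently of the network. In our setting the network determines when each failure happens.

Two of our techniques have well known origins. Convex functions of the degree sequence are maximized by threshold graphs; see Mahadev and Peled (1995) and Deza et al (2018). Welfare here is not a function of the degrees, and much of our work goes into controlling the difference link by link. Differentiating event times along a sample path is the method of perturbation analysis, for which see Glasserman (1991).

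\subsection{Relation to Financial Networks Literature}
Farboodi (2021) and in 't Veld, van der Leij and Hommes (2020) explain core-periphery markets through intermediation. Our results measure the strength of the reputational explanation. It applies to a large market only if the standing of the core grows almost in proportion to the size of the market.

\section{Model}

\subsection{Overview}
There is a set $V$ of $N\ge3$ agents, and time is continuous. Agent $i$ has an unknown quality $q_i\sim\mathcal N(\mu_i,\sigma_i^2)$, independent across agents. Each partner of $i$ pays a flow cost $c$ and receives the benefit $q_i\,dt+\tau_i^{-1/2}dB$, with an independent Brownian motion $B$ for each ordered pair. The benefits that $i$ produces are seen by all its neighbors. The posterior mean of $q_i$ is the \textit{reputation} of $i$. Agents are myopic, so $i$ permanently loses all its links when its reputation reaches $c$. We then say that $i$ is \textit{ostracized}.

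A designer chooses the initial network $G$. Welfare $W(G)$ is the expected sum of all benefits net of costs, discounted at rate $\rho>0$. A network is \textit{optimal} if it maximizes $W$ over all graphs on $V$.

Call $a_i=\mu_i-c$ the \textit{net reputation} of $i$. We fix $\Theta\ge1$ and assume throughout that
\[
\sigma_i,\tau_i\in[1/\Theta,\Theta],\qquad a_i\ge1/\Theta\qquad(i\in V).
\]
In a \textit{two-group population}, $V$ is divided into a set $H$ of $h\ge1$ high agents and a set $L$ of $\ell\ge2$ low agents, with
\[
a_i=M\quad(i\in H),\qquad a_i\le\Theta\quad(i\in L).
\]
There is no upper bound on $M$. The low agents are \textit{identical} if they share the same $(\mu_i,\sigma_i,\tau_i)$. The \textit{core-periphery network} contains exactly the links with at least one end in $H$.

All constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $\rho$ and $\Theta$, unless a subscript shows a further dependence.

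\subsection{Reputation and Learning Speed}
Information about an agent accumulates in proportion to its \textit{exposure}, the time integral of its number of links. Let $T_i\in(0,\infty]$ be the exposure at which the reputation of $i$ first reaches $c$. We call $T_i$ the \textit{budget} of $i$. The pairs $(q_i,T_i)$ are independent, and their laws do not depend on the network.

Put $z_i=a_i/\sigma_i$ and $\nu_i=\sigma_i^2\tau_i$. After exposure $s$, the reputation is a Brownian motion started at $\mu_i$ and run for time $\sigma_i^2\nu_is/(1+\nu_is)$. The reflection principle gives $P(T_i>s)=2\Phi(z_i\sqrt{1+1/(\nu_is)})-1$, where $\Phi$ is the standard normal distribution function, with density $\phi$. Hence $T_i$ is infinite with probability $p_i=2\Phi(z_i)-1$, and on $(0,\infty)$ it has density
\begin{equation}\label{eq:density}
f_i(s)=\frac{\kappa_i}{s^2}\,\frac{\exp(-z_i^2/(2\nu_is))}{\sqrt{1+1/(\nu_is)}},\qquad \kappa_i=\frac{z_i\phi(z_i)}{\nu_i}.
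\end{equation}
We call $I=\{i:T_i=\infty\}$ the set of \textit{survivors}. Note that $p_i\ge p_*:=2\Phi(\Theta^{-2})-1>0$.

\section{Welfare Computation}

It is useful to allow symmetric link weights $x_{ij}\in[0,1]$, with $x_{ii}=0$. A graph is the case of weights $0$ and $1$. Agent $i$ spends its budget at a rate equal to the total weight of its remaining links. The ostracism times $t_i\in[0,\infty]$ therefore satisfy
\begin{equation}\label{eq:exit}
\sum_jx_{ij}\min\{t_i,t_j\}\le T_i,\quad\text{with equality if }t_i<\infty,
\end{equation}
where $0\cdot\infty=0$. Define
\[
g(t)=\frac{1-e^{-\rho t}}{\rho},\qquad r_j=\frac{a_j}{p_j},\qquad D_i=\sum_{j\in I}x_{ij},\qquad R_i=\sum_{j\in I}x_{ij}r_j .
\]
By \eqref{eq:exit}, $T_i/N\le t_i\le T_i/D_i$.

An agent has expected quality $c$ when it is ostracized. So $E[q_j-c\mid T_j]$ is $0$ if $T_j<\infty$ and $r_j$ otherwise. This gives the welfare formula of Zhang and van der Schaar (2015, Theorem 2), which we use in two forms:
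\begin{equation}\label{eq:welfare}
W=\sum_{i,j}x_{ij}a_jE[g(t_i)\mid T_j=\infty]
=\frac1\rho\sum_{i,j}x_{ij}p_ia_j+E\sum_{i\notin I}R_ig(t_i).
\end{equation}
Sums over $i,j$ run over ordered pairs. The first term on the right is the surplus of the survivors, and it is linear in the network. The second is the surplus that the other agents collect before they leave.

With $Q_i(s)=P(s<T_i<\infty)$, define
\begin{equation}\label{eq:psi}
\psi_i(k)=E[g(T_i/k);\,T_i<\infty],\qquad
\Lambda_i(k)=k\psi_i(k)=\int_0^\infty e^{-\rho s/k}Q_i(s)\,ds ,
\end{equation}
and set $\psi_i(0)=(1-p_i)/\rho$. If $i$ is linked only to $k$ sure survivors of net reputation $M$, it contributes $M\Lambda_i(k)$ to the second term of \eqref{eq:welfare}.

\section{Impact of Links and Learning}

\subsection{Impact of Individual Links}
Zhang and van der Schaar observed that the effect of faster learning alternates in sign along a path, and that cycles can reverse it. The next lemma bounds the sum of all these effects in an arbitrary network. A dot denotes the derivative in $s$.

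\begin{lemma}\label{lem:price}
Fix $I$. Let the weights $x_{ij}$, and for $i\notin I$ the finite budgets $T_i\ge0$ and numbers $b_i$, be affine functions of $s\in[0,1]$. Suppose that for every $i\notin I$ we have $0\le b_i\le\beta D_i$ on $[0,1]$ and $D_i>0$ on $(0,1)$. Then $Z=\sum_{i\notin I}b_ig(t_i)$ is continuous on $[0,1]$. Outside a finite set it is continuously differentiable, with
\begin{equation}\label{eq:derivative}
\dot Z=\sum_{i\notin I}\Big[\dot b_ig(t_i)+\pi_i\Big(\dot T_i-\sum_j\dot x_{ij}\min\{t_i,t_j\}\Big)\Big],\qquad|\pi_i|\le\beta e^{-\rho t_i}.
\end{equation}
Here, for a linear order $\prec$ that sorts $V\setminus I$ by ostracism time, the prices $\pi_i$ solve
\begin{equation}\label{eq:price}
D_i\pi_i+\sum_{j\succ i}x_{ij}(\pi_i+\pi_j)=b_ie^{-\rho t_i}.
\end{equation}
\end{lemma}

\begin{proof}
We first show that \eqref{eq:exit} determines the lifetime $\min\{t_i,t_j\}$ of every link of positive weight. Suppose that two solutions $t,t'$ disagree on such a link. Choose a link $ij$ of disagreement for which the smaller of the two lifetimes is least, and label so that $t_i=\min\{t_i,t_j\}<\min\{t_i',t_j'\}$. By this choice, no link at $i$ has a shorter lifetime under $t'$ than under $t$. The left side of \eqref{eq:exit} equals $T_i$ under $t$, so it exceeds $T_i$ under $t'$, a contradiction.

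As $s\to s_0$, every limit point in $[0,\infty]^V$ of solutions of \eqref{eq:exit} is a solution at $s_0$. If $b_i(s_0)>0$, then $t_i$ is the lifetime of a link to a survivor, so it is continuous at $s_0$. If $b_i(s_0)=0$, then $b_ig(t_i)$ is continuous at $s_0$ because $g$ is bounded. Thus $Z$ is continuous.

For $0<s<1$ and any linear order $\prec$ on $V\setminus I$, put $k_i=D_i+\sum_{j\succ i}x_{ij}>0$. The triangular system
\[
k_it_i+\sum_{j\prec i}x_{ij}t_j=T_i\qquad(i\notin I)
\]
has a solution that is rational in $s$. It gives the true ostracism times whenever it is nonnegative and sorted by $\prec$, and for each $s$ some order has this property. So $(0,1)$ splits into finitely many points and open intervals, with one order valid on each interval. On such an interval,
\[
k_i\dot t_i+\sum_{j\prec i}x_{ij}\dot t_j=\dot T_i-\sum_j\dot x_{ij}\min\{t_i,t_j\}.
\]
Multiply by $\pi_i$ and sum over $i$. By \eqref{eq:price} the left side becomes $\sum_ib_ie^{-\rho t_i}\dot t_i$, which proves the formula for $\dot Z$. Finally, backward induction along $\prec$ gives
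\[
k_i|\pi_i|\le\beta D_ie^{-\rho t_i}+\sum_{j\succ i}x_{ij}\beta e^{-\rho t_j}\le\beta k_ie^{-\rho t_i}.\qedhere
\]
\end{proof}

The number $\pi_i$ is the value of one more unit of budget for agent $i$, including all effects on other agents. Suppose that only the weights vary, and put $m_i=\sum_j|\dot x_{ij}|$. Since $te^{-\rho t}\le g(t)$, the lemma gives
\begin{equation}\label{eq:lipschitz}
|\dot Z|\le\beta\sum_{i\notin I}m_i\,g(T_i/D_i).
\end{equation}
The right side involves only the agents whose own links change.

\subsection{Impact of High Reputation Agents}
In a two-group population, let $\hW$ be the value of \eqref{eq:welfare} when every high agent is made a sure survivor, so that $T_j=\infty$, $p_j=1$ and $r_j=M$ for $j\in H$. Put $\bar r=\Theta/p_*$, which bounds $r_i$ on $L$.

\begin{lemma}\label{lem:core}
Let $M\ge\bar r$. For every network $G$,
\[
|W(G)-\hW(G)|\le\delta:=\rho^{-1}N^3Me^{-M^2/(2\Theta^2)}.
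\]
If $G$ lacks some links with an end in $H$, adding all of them raises $\hW$ by at least $p_*M/\rho$.
\end{lemma}

\begin{proof}
The probability that some high agent has a finite budget is at most $Ne^{-M^2/(2\Theta^2)}$. The first form of \eqref{eq:welfare} has at most $N^2$ terms, each the expectation of a variable in $[0,M/\rho]$. This gives the first claim.

For the second, raise the missing weights linearly from $0$ to $1$. Apply Lemma \ref{lem:price} with $b_i=R_i$ and $\beta=M$. If $i$ gains $m_i$ links, then $\dot Z=\sum_{i\notin I}m_i(Mg(t_i)-\pi_it_i)\ge0$. Each new link adds at least $p_*M/\rho$ to the linear term of \eqref{eq:welfare}.
\end{proof}

\section{Optimal Networks}

\subsection{Fully connected networks}
Our first result needs no group structure.

\begin{proposition}\label{prop:complete}
There is a constant $c_*>0$ such that the fully connected network is the unique optimum whenever $\max_ia_i\le c_*N/\log N$.
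\end{proposition}
\begin{proof}See appendix.\end{proof}

A link between two survivors pays forever. In a dense network, an agent who will be ostracized leaves early in any case, and one more link changes little. Restricting links can pay only if this short stay is very valuable.

\subsection{Core-periphery networks}
The next theorem finds the scale of reputations at which restrictions begin to pay.

\begin{theorem}\label{thm:window}
There are positive constants $c_1,C_1,N_0$ such that the following hold in every two-group population.
\begin{enumerate}
\item If $M\ge C_1N/\log(1+h)$, the core-periphery network is the unique optimum.
\item If $N\ge N_0$ and $M\le c_1N/\log(1+h)$, the fully connected network is the unique optimum.
\end{enumerate}
\end{theorem}
\begin{proof}See appendix.\end{proof}

Any fixed population satisfies our bounds for some $\Theta$. The first part therefore implies the core-periphery theorem of Zhang and van der Schaar, and it does not require the low reputations to be equal or close. Taking $h$ proportional to $N$ shows that the order $N/\log N$ in Proposition \ref{prop:complete} is best possible.

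\subsection{Nested networks}
We now turn to reputations between the two bounds. A network is a \textit{nested split graph}, or threshold graph, if there are real numbers $w_i$ such that distinct agents $i,j$ are linked exactly when $w_i+w_j>0$. For $U\subseteq L$, put
\[
F(U)=\frac1\rho\sum_{i,j\in U,\ i\ne j}p_ia_j-M\sum_{i\in U}\Lambda_i(h),
\qquad\text{and let}\qquad\eta=\frac hN\log^2\frac{eN}h .
\]
Note that $\eta\to0$ as $h/N\to0$.

\begin{theorem}\label{thm:nested}
There are positive constants $\gamma,N_0$ with the following property. Let $G$ be optimal in a two-group population with $N\ge N_0$, for any value of $M$. Then every high agent is linked to all other agents. Moreover:
\begin{enumerate}
\item If $h\le\gamma N$, there is a set $U\subseteq L$ such that two low agents are linked exactly when both belong to $U$. It satisfies $F(U)\ge\max_{U'\subseteq L}F(U')-O(\eta N^2)$.
\item For every $h$, the network $G$ differs from a nested split graph in $O(N^2/\log N)$ links.
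\end{enumerate}
\end{theorem}
\begin{proof}See appendix.\end{proof}

The function $F$ describes the choice of the club $U$. A member gives up almost all of the surplus $M\Lambda_i(h)$ that it would have drawn from the core before being ostracized. After this loss, further links cost it almost nothing, so the club is completely linked.

The club can be a nonempty proper subset of $L$. Take $h=1$ and two classes of $n$ low agents each, with common $\sigma$ and $\tau$. Index their parameters by $1$ and $2$. Since $\Lambda_1(1)\le(1-p_1)/\rho$, we can fix $a_1>a_2$ so large that $\Lambda_2(1)\ge7\Lambda_1(1)$. At $M=na_1p_1/(2\rho\Lambda_1(1))$ we have $F(L)\le0=F(\emptyset)$, while the first class gives $F=n^2a_1p_1/(2\rho)-O(n)$. For large $n$, the optimal club is therefore neither empty nor all of $L$.

\subsection{The sharp threshold}
For identical low agents we obtain the exact optimum at every reputation. We drop the subscripts on their parameters.

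\begin{theorem}\label{thm:main}
There is a constant $N_0$ with the following property. In every two-group population with identical low agents and $N\ge N_0$, there is a number $M^*$ such that:
\begin{enumerate}
\item for $M<M^*$, the fully connected network is the unique optimum;
\item for $M>M^*$, the core-periphery network is the unique optimum;
\item for $M=M^*$, these two networks are optimal and no other is.
\end{enumerate}
Uniformly over $1\le h\le N-2$,
\begin{equation}\label{eq:threshold}
M^*=\frac{a\,(h+p\ell)}{\rho\,\Lambda(h)}\Big(1+O\Big(\frac1{\log N}\Big)\Big).
\end{equation}
\end{theorem}
\begin{proof}See appendix.\end{proof}

All $\binom\ell2$ links among the low agents are removed at the same reputation. The reason is that an agent's first links shorten its stay much more than its later ones, while the benefit of a link is roughly constant. The quantity $h+p\ell$ is essentially the expected number of survivors. Since $\Lambda(h)=\kappa\log h+O(1)$, the threshold is asymptotic to $a(h+p\ell)/(\rho\kappa\log h)$ as $h\to\infty$. For $h=1$ the theorem says when the star is optimal among all networks.

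The constant $N_0$ cannot be chosen independently of the parameters.

\begin{proposition}\label{prop:small}
Fix $h\ge1$, an even number $\ell\ge4$ of identical low agents, and all variances and precisions. For every sufficiently large $\rho$, there is an $M$ at which neither the fully connected network nor the core-periphery network is optimal.
\end{proposition}

\begin{proof}
Let $\theta(k)=Ee^{-\rho T/k}$ for a low agent. By \eqref{eq:density} and Laplace's method, $\log\theta(k)\sim-z\sqrt{2\rho/(\nu k)}$ as $\rho\to\infty$. Hence $\theta(h+1)\to0$ and $\theta(h+2)/\theta(h+1)\to\infty$. Choose $M$ so that $Mh\theta(h+1)=a/2$. Then $M\to\infty$ and $\rho\delta\to0$.

For networks containing all links at $H$, formula \eqref{eq:welfare} shows that $\rho\hW$ is a term independent of the network plus
\[
\sum_{i\in L}\Big(a\sum_{j\in L}x_{ij}E[1-e^{-\rho t_i}\mid T_j=\infty]-Mh\,Ee^{-\rho t_i}\Big).
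\]
In the core-periphery network each summand is negative. In the fully connected network, $D_i\ge h+2$ with probability at least $p^2$, independently of $T_i$. Each summand is then at most $a\ell-Mhp^2\theta(h+2)$, which is negative for large $\rho$. If the low agents form a perfect matching, then $t_i\ge T_i/(h+1)$, and each summand is at least $a/2-a\theta(h+1)\ge a/4$. By Lemma \ref{lem:core}, the matching also beats both networks under $W$.
\end{proof}

\section{Extensions}
A sufficiently large core need not have a common reputation.

\begin{proposition}\label{prop:unequal}
There is a constant $h_0$ such that Theorems \ref{thm:window} and \ref{thm:nested} remain true, with other constants, if $h\ge h_0$ and the high agents have net reputations in $[M/\Theta,\Theta M]$ with average $M$. If in addition the low agents are identical and $N\ge N_0$, every optimal network is fully connected or core-periphery.
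\end{proposition}
\begin{proof}See appendix.\end{proof}

\section{Conclusion}
In a large two-group population with identical low agents, the designer should allow either all links among the low agents or none, and \eqref{eq:threshold} locates the switch. Differences among the low agents can justify intermediate designs. These consist of a single club when the core is small, and they are close to nested split graphs in general.

Two questions remain open. We do not know whether the error term in the second part of Theorem \ref{thm:nested} is needed. We also have no description of the optimum in small populations, where Proposition \ref{prop:small} shows that limiting each agent's number of partners can beat both extreme designs.

\newpage
\appendix

\section*{Preliminary Estimates}
By \eqref{eq:density}, $f_i(s)\le\kappa_i/s^2$ and $\kappa_i\lesssim1$ for every agent. Thus $Q_i(s)\le\min\{1,\kappa_i/s\}$. For $i\ne j$, let $y_{ij}=\min\{T_i,T_j\}$ if $i,j\notin I$, and let $y_{ij}=0$ otherwise. Integrating the bound on $Q_i$ gives
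\begin{equation}\label{eq:all}
\psi_i(k)\lesssim\frac{\log(2+k)}{1+k},\qquad0\le\Lambda_i'(k)\le\frac{\kappa_i}k,\qquad Ey_{ij}=\int_0^\infty Q_iQ_j\lesssim1 .
\end{equation}
The function $\lambda_i(k)=-k^2\psi_i'(k)=\int_0^\infty se^{-\rho s/k}f_i(s)\,ds$ is positive and satisfies $0\le\lambda_i'(k)\le\kappa_i/k$. For a low agent, $\kappa_i\asymp1$, and on $s\ge1$ we have $f_i(s)\asymp s^{-2}$ and $f_i(s)=\kappa_is^{-2}+O(s^{-3})$. So for $i\in L$ and $k\ge1$,
\begin{equation}\label{eq:low}
\Lambda_i(k)\asymp\lambda_i(k)\asymp\log(1+k),\qquad
\Lambda_i(k),\ \lambda_i(k),\ \tfrac12k^3\psi_i''(k)=\kappa_i\log k+O(1).
\end{equation}
The last estimate uses $k^3\psi_i''=2\lambda_i-k\lambda_i'$.

Let $D$ be a sum of independent $[0,1]$-valued variables, with mean $m$. Then $\operatorname{Var}D\le m$, and Chernoff's bound gives $P(D\le m/2)\le e^{-m/8}$. If $D\ge1$ surely, it follows that
\begin{equation}\label{eq:inverse}
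ED^{-2}\lesssim m^{-2},\qquad ED^{-1}=m^{-1}+O(m^{-2}).
\end{equation}
For the second estimate, write $1/D=1/m+(m-D)/m^2+(D-m)^2/(m^2D)$.

We often use that $(D_i,R_i)$ is independent of $T_i$. In particular, $E[g(T_i/D_i);\,i\notin I]=E\psi_i(D_i)$.

\section*{Proof of Proposition \ref{prop:complete}}
\begin{proof}
Let $K$ be the fully connected network and let $G\ne K$. Let $m_i$ be the number of links that $i$ lacks in $G$, and put $B=\{i:m_i>(N-1)/2\}$. Fix a realization with $I\neq\emptyset$. We apply Lemma \ref{lem:price} with the fixed coefficients $b_i=R_i(G)$ and with $\beta=\max_jr_j$.

Start from the weights $G+s_0(K-G)$, where $0<s_0<1$, and make three moves. First lower the budgets of the agents in $B\setminus I$ to zero. Then raise the weights linearly to $K$. Finally restore the budgets.

An agent with budget $u$ has $t_i\ge u/N$. By \eqref{eq:derivative}, the first and third moves each change $Z$ by at most
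\[
\beta\sum_{i\in B\setminus I}\int_0^{T_i}e^{-\rho u/N}du=\beta\sum_{i\in B\setminus I}Ng(T_i/N).
\]
By \eqref{eq:lipschitz}, the second changes it by at most $\beta\sum_{i\notin B\cup I}m_ig(T_i/D_i(G))$. By continuity we may let $s_0\to0$. If $I=\emptyset$, then $Z=0$ for both networks.

Since $R_i(K)\ge b_i$, formula \eqref{eq:welfare} gives
\[
W(K)-W(G)\ge\frac{p_*}{\rho\Theta}\sum_im_i-2\beta\sum_{i\in B}\Lambda_i(N)-\beta\sum_{i\notin B}m_iE\psi_i(D_i(G)).
\]
For $i\in B$ we have $\Lambda_i(N)\lesssim m_i\log N/N$. For $i\notin B$ we have $E\psi_i(D_i(G))\lesssim\log N/N$, by \eqref{eq:all} and by \eqref{eq:inverse} applied to $1+D_i(G)$. As $\beta\le c_*N/(p_*\log N)$, the right side is positive when $c_*$ is small.
\end{proof}

\section*{Proof of Theorem \ref{thm:window}}

\subsection*{Reduction to the low agents}
Suppose that $M\ge\max\{\sqrt N,M_0\}$, where $M_0$ is a large constant. Then $\delta\le\rho^{-1}M^7e^{-M^2/(2\Theta^2)}\le M^{-10}\le N^{-5}$. By Lemma \ref{lem:core}, every optimal network contains all links at $H$.

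From now on we identify such a network with its graph $G$ on $L$, and $d_i$ denotes the degree in this graph. We write $K_U$ for the graph consisting of all links within $U\subseteq L$. Thus $K_L$ is the fully connected network and $\emptyset$ is the core-periphery network. An optimal $G$ satisfies
\begin{equation}\label{eq:opt}
\hW(G')-\hW(G)\le2N^{-5}\quad\text{for every graph }G'\text{ on }L.
\end{equation}

In computations with $\hW$ we have $H\subseteq I$ and $D_i=h+J_i$, where $J_i=\sum_{j\in L\cap I}x_{ij}$. Up to a term that does not depend on $G$,
\begin{equation}\label{eq:reduced}
\hW(G)=\frac1\rho\sum_{i,j\in L}x_{ij}p_ia_j+\sum_{i\in L}\Pi_i(G),\qquad\Pi_i(G)=E[R_ig(t_i);\,i\notin I].
\end{equation}
If $d_i=0$, then $\Pi_i=M\Lambda_i(h)$. In general, \eqref{eq:all} and \eqref{eq:inverse} give
\begin{equation}\label{eq:crude}
0\le\Pi_i\le E[(Mh+\bar rJ_i)\psi_i(h+J_i)]\lesssim\Big(1+\frac{Mh}{h+d_i}\Big)\log N .
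\end{equation}
Since $\lambda_i$ and $\Lambda_i$ are increasing,
\[
h\big(\psi_i(h)-\psi_i(h+J_i)\big)\ge\frac{\lambda_i(h)J_i}{h+d_i},\qquad J_i\psi_i(h+J_i)\le\frac{\Lambda_i(N)d_i}{h+d_i}.
\]
Also $EJ_i\ge p_*d_i$ and $\Lambda_i(N)\lesssim\log M$. If $M_0$ is large, \eqref{eq:low} and \eqref{eq:crude} therefore yield a constant $c_0>0$ such that
\begin{equation}\label{eq:loss}
\Pi_i(G)\le M\Lambda_i(h)-c_0M\log(1+h)\frac{d_i}{h+d_i}.
\end{equation}

\begin{proof}[Proof of part 1]
Since $N/\log(1+h)\ge\sqrt N$, the reduction applies when $C_1$ is large. By \eqref{eq:reduced} and \eqref{eq:loss},
\[
\hW(G)-\hW(\emptyset)\le\Big(\frac\Theta\rho-c_0C_1\Big)\sum_id_i\le-\sum_id_i
\]
for large $C_1$. By \eqref{eq:opt}, only $G=\emptyset$ can be optimal.
\end{proof}

We fix $C_1$ large enough that the hypothesis of part 1 also gives $M\Lambda_i(h)\ge N\Theta/\rho$ for all $i\in L$. In the rest of the appendix $N$ is large. Proposition \ref{prop:complete} then covers $M\le\sqrt N$, so it remains to find the optimum in the range
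\begin{equation}\label{eq:range}
\sqrt N\le M\le C_1N/\log(1+h).
\end{equation}
In this range,
\begin{equation}\label{eq:eta}
\Big(1+\frac{Mh}N\Big)\log N\lesssim\frac{h\log N}{\log(1+h)}\lesssim h\log\frac{eN}h\le\eta N .
\end{equation}

\subsection*{Well connected agents}
The next lemma shows that, when the core is small, new links have little total effect on the agents who already have many.

\begin{lemma}\label{lem:smallcore}
Assume \eqref{eq:range} and fix $\epsilon>0$. Let $G\subseteq G'$ be graphs on $L$ with degrees $d_i$ and $d_i'$. If $d_i\ge\epsilon N$ for all $i$ in a set $U$, then
\[
\Big|\sum_{i\in U}\big(\Pi_i(G')-\Pi_i(G)\big)\Big|\lesssim_\epsilon\eta N\sum_{i\in L}\frac{d_i'-d_i}{h+d_i'} .
\]
\end{lemma}

\begin{proof}
Put $m_i=d_i'-d_i$. Replacing $R_i(G')$ by $R_i(G)$ in $\Pi_i(G')$ changes it by at most $\bar rm_iE\psi_i(D_i(G'))\lesssim m_i\log N/(h+d_i')$. By \eqref{eq:eta} this is within the stated bound.

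It remains to bound the expected change of $Z$ along $G+s(G'-G)$, where $b_i=R_i(G)$ on $U$ and $b_i=0$ elsewhere. We can always take $\beta=M$. Outside an event of probability at most $Ne^{-p_*\epsilon N/8}$, every $i\in U$ has $D_i(G)\ge p_*\epsilon N/2$, and we can take $\beta\lesssim_\epsilon1+Mh/N$.

By \eqref{eq:lipschitz} and $M\lesssim N$, the exceptional event contributes $O_\epsilon(\sum_im_i/N)$. This is within the bound because $\eta N\ge1$. By \eqref{eq:lipschitz}, \eqref{eq:all} and \eqref{eq:inverse}, its complement contributes at most a constant, depending on $\epsilon$, times
\[
\Big(1+\frac{Mh}N\Big)\log N\sum_i\int_0^1\frac{m_i\,ds}{h+d_i+sm_i}
=\Big(1+\frac{Mh}N\Big)\log N\sum_i\log\frac{h+d_i'}{h+d_i}.
\]
For $y\ge1$ we have $\log y\le(1-1/y)(1+\log y)$. So the last logarithm is at most $\log(eN/h)\,m_i/(h+d_i')$. The bound $h\log(eN/h)$ in \eqref{eq:eta} finishes the proof.
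\end{proof}

Below, $\gamma>0$ is a small constant. It is decreased finitely many times, only in arguments for the case $h\le\gamma N$, and $N_0$ is chosen after it.

\begin{proof}[Proof of part 2]
If $h>\gamma N$, then $\log(1+h)\ge\frac12\log N$ for large $N$, and Proposition \ref{prop:complete} applies when $c_1\le c_*/2$.

Let $h\le\gamma N$ and assume \eqref{eq:range}. For $G\ne K_L$, put $m_i=\ell-1-d_i$ and $U=\{i:d_i\ge N/4\}$. An agent outside $U$ has $m_i\ge N/2$, and \eqref{eq:loss} gives $\Pi_i(G)-\Pi_i(K_L)\le M\Lambda_i(h)$. Applying Lemma \ref{lem:smallcore} to $U$, we obtain
\[
\hW(K_L)-\hW(G)\ge\Big(\frac{p_*}{\rho\Theta}-O\Big(\frac{M\log(1+h)}N\Big)-O(\eta)\Big)\sum_im_i .
\]
Choose $c_1$ and $\gamma$ so that each error term is at most $p_*/(3\rho\Theta)$. Then $G$ violates \eqref{eq:opt}. Note that the choice of $c_1$ does not depend on $\gamma$.
\end{proof}

\section*{Proof of Theorem \ref{thm:nested}}
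If $M<\sqrt N$, the optimum is fully connected. For $h\le\gamma N$ the set $L$ then maximizes $F$, because $M\Lambda_i(h)=o(N)$. If $M>C_1N/\log(1+h)$, the optimum is core-periphery, and $\emptyset$ maximizes $F$ by the choice of $C_1$. We may therefore assume \eqref{eq:range}. The claim about high agents was proved in the reduction above.

\begin{proof}[Proof of part 1]
If $M\log(1+h)\le c_1N$, then $G=K_L$ by Theorem \ref{thm:window}. Otherwise put $\epsilon=\rho c_0c_1/(8\Theta)$ and take $\gamma\le\epsilon$. Starting from $G$, repeatedly delete an agent whose current degree is below $\epsilon N$. Let $U$ be the set that remains, and let $G_0$ consist of the links of $G$ within $U$. Every $i\in U$ has degree at least $\epsilon N$ in $G_0$.

Put $\Sigma=\sum_{i\in L\setminus U}d_i/(h+d_i)$. The number $n$ of deleted links satisfies
\[
n\le\sum_{i\in L\setminus U}\min\{d_i,\epsilon N\}\le(h+\epsilon N)\Sigma\le2\epsilon N\Sigma .
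\]
Use \eqref{eq:loss} outside $U$, and Lemma \ref{lem:smallcore} for $G_0\subseteq G$ on $U$. For small $\gamma$ this gives
\[
\hW(G)-\hW(G_0)\le\frac{2\Theta}\rho n-c_0c_1N\Sigma+O\Big(\eta N\Big(\Sigma+\frac n{\epsilon N}\Big)\Big)\le-\frac{c_0c_1}4N\Sigma .
\]
If $G\ne G_0$, then $N\Sigma\ge1$, contrary to \eqref{eq:opt}. Hence $G=G_0$.

Next apply Lemma \ref{lem:smallcore} to $G\subseteq K_U$. The agents outside $U$ have degree zero in both graphs, so
\[
\hW(K_U)-\hW(G)\ge\Big(\frac{2p_*}{\rho\Theta}-O(\eta)\Big)|K_U\setminus G| .
\]
For small $\gamma$, \eqref{eq:opt} forces $G=K_U$. We record that $U$ is empty or $|U|>\epsilon N$.

Finally, for every $U'\subseteq L$, \eqref{eq:reduced}, \eqref{eq:crude} and \eqref{eq:eta} give
\begin{equation}\label{eq:club}
\hW(K_{U'})-\hW(\emptyset)=F(U')+\sum_{i\in U'}\Pi_i(K_{U'})=F(U')+O(\eta N^2).
\end{equation}
With \eqref{eq:opt}, this proves the claim about $F$ throughout the range \eqref{eq:range}.
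\end{proof}

\subsection*{Large cores}
When $h>\gamma N$, welfare is close to a sum of convex functions. The error bound in the next lemma is proportional to $\ell$, which will let us treat even a very small low group.

\begin{lemma}\label{lem:largecore}
Assume \eqref{eq:range} and $h>\gamma N$. There are numbers $\xi_{uv}=(a_up_v+a_vp_u)/\rho+O(M/N)$, independent of $G$ and all equal when the low agents are identical, such that
\[
\mathcal E(G)=\hW(G)-Mh\sum_{i\in L}E\psi_i(h+J_i)-\sum_{uv\in G}\xi_{uv}
\]
changes by $O(M\ell/N^2)$ when one link is added to $G$.
\end{lemma}

\begin{proof}
Raise the weight $x_{uv}=s$ from $0$ to $1$. Put
\[
X=\sum_{i\notin I}g(t_i),\qquad X^0=\sum_{i\notin I}g(T_i/D_i),\qquad Y=\sum_{i\notin I}(R_i-Mh)g(t_i).
\]
Then $\sum_i\Pi_i=E[MhX+Y]$ and $EX^0=\sum_iE\psi_i(h+J_i)$. Lemma \ref{lem:price} with $b_i=1$ and $\beta=1/h$ gives $\dot X=-(\pi_u+\pi_v)\min\{t_u,t_v\}$, where $|\pi_i|\le1/h$ and we set $\pi_i=0$ on $I$. There are three cases.

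\textit{Both ends survive.} Then $\dot X=\dot X^0=0$.

\textit{One end survives}, say $v$. Then $\dot X=-\pi_ut_u$ and $\dot X^0=-T_uD_u^{-2}e^{-\rho T_u/D_u}$. Put $\zeta=T_u-D_ut_u=\sum_{j\notin I}x_{uj}\min\{t_u,t_j\}$. We have
\[
t_u\sum_{j\succ u}x_{uj}\le\zeta\le\frac1h\sum_{j\in L\setminus\{u\}}y_{uj}.
\]
By \eqref{eq:price}, $|\pi_ut_u-t_ue^{-\rho t_u}/D_u|\le2\zeta/h^2$. The function $te^{-\rho t}$ is $1$-Lipschitz, so replacing $t_u$ by $T_u/D_u$ in the second term costs at most $\zeta/h^2$. Thus $|\dot X-\dot X^0|\le3h^{-3}\sum_jy_{uj}$.

\textit{Neither end survives.} Then $\dot X^0=0$. From \eqref{eq:price} and $T_i/N\le t_i\le T_i/h$ we get
\[
|h\pi_u-e^{-\rho t_u}|\le\frac{2\ell}h,\qquad|e^{-\rho t_u}-e^{-\rho T_u/h}|\le\log\frac Nh\le\frac\ell h,
\]
and the same bounds for $v$. Also $|\min\{t_u,t_v\}-y_{uv}/h|\le y_{uv}\ell/h^2$. Hence
\[
\dot X=-h^{-2}y_{uv}(e^{-\rho T_u/h}+e^{-\rho T_v/h})+O(y_{uv}\ell/h^3).
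\]

Let $\omega_{uv}=E[y_{uv}(e^{-\rho T_u/h}+e^{-\rho T_v/h})]$. By \eqref{eq:all}, $\omega_{uv}=O(1)$, and the three cases give
\[
Mh\,E[\dot X-\dot X^0]=-M\omega_{uv}/h+O(M\ell/h^2).
\]

For $Y$, apply Lemma \ref{lem:price} with $b_i=R_i-Mh$ and $\beta=\bar r\ell/h$. The terms containing prices have expectation $O((\ell/h)(\psi_u(h)+\psi_v(h)))$. The remaining terms are $r_vg(t_u)$ on the event $\{u\notin I,\,v\in I\}$, and its mirror image. Concavity of $g$ gives $(h/N)g(T_u/h)\le g(t_u)\le g(T_u/h)$. Therefore
\[
E\dot Y=a_v\psi_u(h)+a_u\psi_v(h)+O(\ell\log N/N^2).
\]
Integrate over $s$ and use $\log N\le M$. The lemma follows with
\[
\xi_{uv}=\frac{a_up_v+a_vp_u}\rho+a_v\psi_u(h)+a_u\psi_v(h)-\frac{M\omega_{uv}}h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part 2]
The networks of part 1, which include the two extreme networks, are nested split graphs. To see this, take $w_i=3$ on $H$, $w_i=1$ on $U$ and $w_i=-2$ elsewhere. So let $h>\gamma N$. By \eqref{eq:low}, for large $N$,
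\begin{equation}\label{eq:convex}
\psi_i''(k)\asymp\frac{\log N}{N^3}\qquad(i\in L,\ h\le k\le N).
\end{equation}
Let $P_i=EJ_i=\sum_{j\in L}x_{ij}p_j$, so that $E|J_i-P_i|\le\sqrt N$. Adding a link $uv$ changes each of $E\psi_u(h+J_u)$ and $\psi_u(h+P_u)$ by $p_v\psi_u'(h+P_u)+O(N^{-5/2}\log N)$. Define
\[
\Psi_i(P)=\frac{a_iP}\rho+Mh\psi_i(h+P),\qquad\Psi(G)=\sum_{i\in L}\Psi_i(P_i).
\]
By Lemma \ref{lem:largecore}, $\hW-\Psi$ changes by $O(M/N)$ per link. By \eqref{eq:convex}, $\Psi_i''\gtrsim M\log N/N^2$ on $[0,\ell]$.

At the optimal $G$, put $w_i=\Psi_i'(P_i)/p_i$, and let $G^*$ contain the links $uv$ with $w_u+w_v>0$. Let $G'$ be either $G\cup G^*$ or $G\cap G^*$. Write $P_i'$ for its values of $P_i$, and $n$ for the number of links in which it differs from $G$.

The first order effect on $\Psi$ of adding $uv$ is $p_up_v(w_u+w_v)$. So the first order effect of passing to $G'$ is nonnegative. All changes go in one direction, so $\sum_i|P_i'-P_i|\ge2p_*n$. By convexity and the Cauchy--Schwarz inequality,
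\[
\Psi(G')-\Psi(G)\gtrsim\frac{M\log N}{N^2}\sum_i(P_i'-P_i)^2\gtrsim\frac{Mn^2\log N}{N^3}.
\]
By \eqref{eq:opt}, the left side is at most $O(Mn/N)+2N^{-5}$. Hence $n\lesssim N^2/\log N$ for both choices of $G'$, and $G$ is within $O(N^2/\log N)$ links of $G^*$. Giving the high agents large values of $w_i$ shows that $G^*$, together with all links at $H$, is a nested split graph.
\end{proof}

\section*{Proof of Theorem \ref{thm:main}}
\begin{proof}
We first show that only $\emptyset$ and $K_L$ can be optimal. For this we may assume \eqref{eq:range}.

\textit{Step 1: $h\le\gamma N$.} By the proof of Theorem \ref{thm:nested}, any other optimum is $K_U$ with $\epsilon N<|U|<\ell$. Put $u=|U|$. Comparing $K_U$ with $\emptyset$ through \eqref{eq:club} and \eqref{eq:opt}, and dividing by $u$, gives
\[
M\Lambda(h)\le\frac{ap}\rho(u-1)+O(\eta N).
\]
Passing from $K_U$ to $K_L$ raises the sum of the degrees by $(\ell-u)(\ell+u-1)$. For each agent outside $U$, it lowers $\Pi_i$ by at most $M\Lambda(h)$. By Lemma \ref{lem:smallcore},
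\begin{align*}
\hW(K_L)-\hW(K_U)&\ge(\ell-u)\Big(\frac{ap}\rho(\ell+u-1)-M\Lambda(h)-O(\eta N)\Big)\\
&\ge(\ell-u)\Big(\frac{ap}\rho\ell-O(\eta N)\Big).
\end{align*}
For small $\gamma$ this contradicts \eqref{eq:opt}. The constant $\gamma$ is now fixed.

\textit{Step 2: $h>\gamma N$.} Suppose that $G$ has $n\ge1$ links and $\bar n\ge1$ unlinked pairs in $L$. Put $\alpha=n/\binom\ell2$ and $S=\sum_id_i(\ell-1-d_i)$. We claim that
\begin{equation}\label{eq:count}
n\bar n\le3\ell S .
\end{equation}
Call a link together with an unlinked pair a \textit{couple}. There are $n\bar n$ couples, and $S$ counts those whose two members share an agent. Take a disjoint couple $(ij,i'j')$. Whether or not $ii'$ is a link, it forms with $ij$ or $i'j'$ a couple counted by $S$, within the same four agents. Each couple counted by $S$ lies in $\ell-3$ sets of four agents, and each such set carries at most three disjoint couples. So $n\bar n\le S+3(\ell-3)S$, which proves \eqref{eq:count}.

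Let $\chi(d)=E\psi(h+\mathrm{Bin}(d,p))$. A second difference of $\chi$ is $p^2$ times an average of second differences of $\psi$. By \eqref{eq:convex} it is at least $2c_2\log N/N^3$, for a constant $c_2>0$. Comparing $\chi$ with its chord on $[0,\ell-1]$ and summing over agents gives
\[
\sum_i\chi(d_i)\le(1-\alpha)\ell\chi(0)+\alpha\ell\chi(\ell-1)-\frac{c_2S\log N}{N^3}.
\]
In Lemma \ref{lem:largecore}, the sum of the $\xi_{uv}$ is proportional to the number of links. The error term satisfies
\[
|\mathcal E(G)-(1-\alpha)\mathcal E(\emptyset)-\alpha\mathcal E(K_L)|\lesssim\frac{M\ell}{N^2}\big((1-\alpha)n+\alpha\bar n\big)\lesssim\frac{Mn\bar n}{\ell N^2}.
\]
Combining these facts with \eqref{eq:count}, we find for large $N$ that
\[
(1-\alpha)\hW(\emptyset)+\alpha\hW(K_L)-\hW(G)\ge\frac{Mn\bar n}{\ell N^2}\Big(\frac{c_2\gamma}3\log N-O(1)\Big)\ge N^{-3}.
\]
So $G$ violates \eqref{eq:opt}.

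\textit{Step 3: comparison of the two networks.} Let $1$ be a low agent, let $t_1$ be its ostracism time in $K_L$ when $H\subseteq I$, and put $J=J_1\sim\mathrm{Bin}(\ell-1,p)$. By \eqref{eq:reduced},
\[
\hW(\emptyset)-\hW(K_L)=\ell(A_1M-A_0),
\]
where the coefficients
\[
A_1=h\big(\psi(h)-E[g(t_1);1\notin I]\big),\qquad A_0=\frac{(\ell-1)ap}\rho+E[rJg(t_1);1\notin I]
\]
do not depend on $M$. The last expectation is at most $r\Lambda(N)(\ell-1)/(N-1)$. Hence $A_0=\rho^{-1}(\ell-1)ap\,(1+O(\log N/N))$.

In $K_L$, every $j\notin I$ has $D_j=|I|$. For $1\notin I$, \eqref{eq:exit} therefore gives
\[
0\le\frac{T_1}{|I|}-t_1\le\frac1{|I|^2}\sum_{j\in L\setminus\{1\}}y_{1j}.
\]
When $y_{1j}\ne0$ we have $|I|=|I\setminus\{1,j\}|$, and the latter is independent of $y_{1j}$. By \eqref{eq:all} and \eqref{eq:inverse}, the right side has expectation $O(\ell/N^2)$. Since $g$ is $1$-Lipschitz,
\begin{equation}\label{eq:slope}
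A_1=\Lambda(h)\,E\frac J{h+J}-E\Big[\frac h{h+J}\big(\Lambda(h+J)-\Lambda(h)\big)\Big]+O\Big(\frac{h\ell}{N^2}\Big).
\end{equation}
By \eqref{eq:inverse},
\[
E\frac J{h+J}=p(\ell-1)\,E\frac1{h+1+\mathrm{Bin}(\ell-2,p)}=\frac{p(\ell-1)}{h+p\ell}\big(1+O(1/N)\big).
\]
So the first term of \eqref{eq:slope} is of order $\ell\log(1+h)/N$. The third is smaller by a factor $O(h/(N\log(1+h)))=O(1/\log N)$.

By \eqref{eq:all}, the second term has absolute value at most $\kappa E[\frac h{h+J}\log(1+J/h)]$. If $h\ge\sqrt N$, bound this by $\kappa E\frac J{h+J}$. If $h<\sqrt N$, bound it by $O(h\log N/N)$, and note that the first term is then bounded away from zero. In both cases the second term is $O(1/\log N)$ times the first. We conclude that $A_1\gtrsim1/N$, and that $A_0/A_1$ equals the right side of \eqref{eq:threshold}.

\textit{Step 4: single crossing.} Let $\Delta(M)=W(\emptyset)-W(K_L)$ for $M\ge\sqrt N$. We show that $\Delta$ is strictly increasing. The density \eqref{eq:density} decreases pointwise in $z_i$ when $z_i\ge1$. For a high agent $k$, the total variation distance between the laws of $T_k$ at $M<M'$ is therefore $p_k(M')-p_k(M)$. Moreover $dp_k/dM\le\Theta e^{-M^2/(2\Theta^2)}$.

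By the first form of \eqref{eq:welfare}, $W-\hW$ is a sum of at most $N^2$ terms, each equal to some $a_j$ times a difference of two expectations. Both the size of such a difference and its local Lipschitz constant in $M$ are $O(Ne^{-M^2/(2\Theta^2)})$. So $W-\hW$ has local Lipschitz constant $O(\delta)=O(N^{-5})$ for each network.

Since $\ell A_1\gtrsim1/N$, the function $\Delta$ is continuous and strictly increasing. It is negative at $\sqrt N$ by Proposition \ref{prop:complete}, and positive for large $M$. Its unique zero $M^*$ satisfies $M^*=A_0/A_1+O(N^{-4})$. Together with Steps 1 and 2, and Proposition \ref{prop:complete} for $M\le\sqrt N$, this proves the theorem.
\end{proof}

\section*{Proof of Proposition \ref{prop:unequal}}
\begin{proof}
Define $\hW$ as before, with $r_j=a_j$ on $H$. For $M\ge\bar r$, the first claim of Lemma \ref{lem:core} holds with $\delta=\rho^{-1}N^3\Theta Me^{-M^2/(2\Theta^4)}$. This is again at most $N^{-5}$ when $M\ge\max\{\sqrt N,M_0\}$ and $M_0$ is large.

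For the second claim, raise the missing weights at $H$ linearly, so that $D_i\ge sh$ for all $i\in L$. Apply \eqref{eq:lipschitz} with $b_i=R_i(G)$ and $\beta=\Theta M$. By \eqref{eq:all}, the second term of \eqref{eq:welfare} falls by at most
\[
\Theta M\sum_{i\in L}m_i\int_0^1\psi_i(sh)\,ds\lesssim\frac{M\log^2(2+h)}h\sum_{i\in L}m_i .
\]
Each new link adds at least $p_*M/(\rho\Theta)$ to the first term, and $\sum_{i\in L}m_i$ is at most the number of new links. For $h\ge h_0$ the net gain is therefore at least $p_*M/(2\rho\Theta)$.

So optimal networks again contain all links at $H$ and satisfy \eqref{eq:opt}. Once these links are present, \eqref{eq:reduced} depends on the high reputations only through their sum $Mh$. Proposition \ref{prop:complete} applies with $\max_ia_i\le\Theta\max\{M,1\}$. The proofs of Theorems \ref{thm:window} and \ref{thm:nested}, and Steps 1 and 2 above, use nothing else about the high agents.
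\end{proof}

\newpage
\end{document}
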